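# ONE MATCHING FOR MANY GROUP-FAIR MODELS: $d$-WISE PARITY SUFFICES IN DUAL VC DIMENSION $d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier satisfies demographic parity for two sensitive groups exactly when the groups can be matched, possibly at random, so that partners receive the same decision. Different classifiers may need incompatible matchings, and then their combinations can be unfair. We show when one matching serves a whole family. Suppose a family of binary classifiers has dual VC dimension $d$, and every conjunction of at most $d$ members has parity gap at most $\delta$. Then there is a single coupling of the groups under which each member separates partners with probability $O(d\,\delta^{1/(2d)})$. The bound depends neither on the size of the family nor on the distributions. The order $d$ cannot be lowered, and the exponent is optimal within a factor of two. For families of linear classifiers in $D\ge2$ features, we obtain the optimal order $D$ and the optimal exponent $1/D$. The main tool is a stable form of a theorem of Frankl and Pach: on a set of VC dimension $d$, the total variation of a signed measure is at most the sum of the total variations of its $2d$-coordinate marginals.

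## 1 INTRODUCTION

Automated decisions about a person often combine several models. A job applicant may have to pass several screens, and a borrower may be scored by many lenders. Demographic parity is usually checked for one model at a time, and it does not survive such combinations (Dwork & Ilvento, 2019). For a similar reason, a group-fair model can be unfair on subsets of the population (Dwork et al., 2012; Kearns et al., 2018).

*Fairness Through Matching* (Anonymous; see also Kim et al., 2025) approaches the second problem through Matched Demographic Parity (MDP). That work shows that every strongly group-fair model comes with a matching between the two groups. It then fixes one matching in advance and trains models that treat partners alike. Models that share a matching have a useful further property: any combination of their decisions also treats partners alike.

This raises a converse question. Each fair model has its own matching, but when does a family of models have a common one? Fairness of every combination is necessary. However, a family can be infinite, and an audit can only check small combinations, and only approximately.

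The aim of this paper is to show that such an audit is enough whenever the family has finite VC dimension. The number of models that must be examined together is the dual VC dimension, and it does not grow with the required accuracy.

**Main contributions**

1. For two groups and binary classifiers of dual VC dimension $d$, approximate parity of $d$-wise conjunctions yields a common approximate matching, with a polynomial loss (Theorem 3.1). If the dimension is bounded on one group only, $(d+1)$-wise conjunctions suffice.

2. We bound a signed measure on a set of VC dimension $d$ by its marginals of order $2d$ (Theorem 3.2). It follows that mass-weighted subset fairness on $d$-wise intersections extends to all Boolean combinations of $m$ subsets, with a loss of $(17m)^{2d}$ (Corollary 3.3).

3. We prove that these orders are optimal, and that the exponent is optimal for families of linear classifiers. For general families we only locate the best exponent between $1/(2d)$ and $1/d$ (Section 4).

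### 1.1 Related works and backgrounds

**Fairness of combinations and subsets** Dwork & Ilvento (2019) show that parity can fail under AND and OR. Kearns et al. (2018) and Hébert-Johnson et al. (2018) impose fairness on every member of a rich class of subsets. We ask which low-order constraints imply all the others.

**Recovering a measure from marginals** Frankl & Pach (1983) proved that if a nonzero signed measure on $\{0,1\}^m$ has vanishing moments up to order $d$, then its support shatters $d+1$ coordinates. Smolensky (1997) gives the dual statement. This is the exact case $\delta=0$ of our moment bound, and our contribution is the stability. Section 3.4 compares other quantitative results.

**Matchings crossed by few sets** Chazelle & Welzl (1989) pair up the points of one set so that each member of a VC class separates few pairs. In our problem partners must come from different distributions, so a good matching need not exist.

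### 1.2 Preliminaries

**Notations** The feature space $\mathcal X$ is Polish, and $\mathcal P_0,\mathcal P_1$ are the feature distributions of the two groups. A *model* is a Borel map $f:\mathcal X\times\{0,1\}\to\{0,1\}$, and $\mathcal F$ is a nonempty family of models. We write $\mathbb E_s f=\int f(\mathbf x,s)\,d\mathcal P_s(\mathbf x)$. All statements concern these population distributions.

For a signed measure $\nu$ on $\{0,1\}^m$, let $\|\nu\|=\sum_z|\nu(z)|$. For $I\subset[m]$, let $\nu_I$ be the marginal on the coordinates in $I$, and let
$$M(I)=\nu\{z:z_i=1\text{ for all }i\in I\}$$
be the corresponding moment. Thus $M(\emptyset)$ is the total mass.

**Dual VC dimension** The VC dimension of $A\subset\{0,1\}^m$ is the largest size of a coordinate set on which $A$ shows every pattern. The *dual VC dimension* $\dim\mathcal F$ is the largest $d$ such that some $d$ models in $\mathcal F$ produce all $2^d$ decision patterns on $\mathcal X\times\{0,1\}$. We define $\dim_0\mathcal F$ in the same way on $\mathcal X\times\{0\}$. The dual dimension is finite exactly when the usual VC dimension is (Assouad, 1983).

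We call $\mathcal F$ *linear in $D$ features* if, for one Borel map $\phi:\mathcal X\times\{0,1\}\to\mathbb R^D$, every member has the form $\mathbb I(w^\top\phi+b>0)$. In that case $\dim\mathcal F\le D$.

**Fairness measures** Let $\Delta\mathrm{DP}(f)=|\mathbb E_0f-\mathbb E_1f|$. The *$k$-wise parity gap* is the largest gap of a conjunction of at most $k$ models:
$$\Delta\mathrm{DP}_k(\mathcal F)=\sup\{\Delta\mathrm{DP}(f_1f_2\cdots f_j):\ 0\le j\le k,\ f_1,\dots,f_j\in\mathcal F\}.$$

## 2 MATCHED DEMOGRAPHIC PARITY OF A FAMILY

Let $\Pi$ be the set of couplings of $\mathcal P_0$ and $\mathcal P_1$, viewed as randomized matchings. We define
$$\Delta\mathrm{MDP}(\mathcal F)=\inf_{\pi\in\Pi}\ \sup_{f\in\mathcal F}\ \mathbb E_{(\mathbf X_0,\mathbf X_1)\sim\pi}\,|f(\mathbf X_0,0)-f(\mathbf X_1,1)|.$$
The matching is chosen before the model. For a single model this quantity equals $\Delta\mathrm{DP}(f)$. The following basic facts are proved in Section B.1 of Appendix.

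**Proposition 2.1.**

1. *The infimum is attained, and $\Delta\mathrm{MDP}(\mathcal F)$ is the supremum of $\Delta\mathrm{MDP}(\mathcal F')$ over finite $\mathcal F'\subset\mathcal F$.*
2. *Every Boolean function of $m$ models in $\mathcal F$ has parity gap at most $m\,\Delta\mathrm{MDP}(\mathcal F)$.*
3. *If $\mathcal P_0$ is atomless and $\dim\mathcal F<\infty$, the infimum is unchanged when restricted to matching functions, that is, to $\mathbf X_1=\mathbf T(\mathbf X_0)$ with $\mathbf T_\#\mathcal P_0=\mathcal P_1$.*

For scores $h$ with values in $[0,1]$, one can take $\mathcal F$ to be the family of all thresholded scores $\mathbb I(h>t)$. Integrating over $t$ shows that an optimal coupling satisfies $\mathbb E|h(\mathbf X_0,0)-h(\mathbf X_1,1)|\le\Delta\mathrm{MDP}(\mathcal F)$ for every score. The left side is the quantity constrained in Fairness Through Matching.

## 3 A COMMON MATCHING THROUGH LOW-ORDER PARITY

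We first give an example (Section 3.1). We then state the main theorem (Section 3.2) and the inequality behind it (Section 3.3), and compare related results (Section 3.4).

### 3.1 An example of incompatible group-fair models

We use the two models from Section 3.1 of Anonymous. Let both groups be uniform on $[0,1]$. The model $f_1$ accepts $\mathbf x>1/2$ in both groups. The model $f_2$ accepts $\mathbf x>1/2$ in group 0 and $\mathbf x\le1/2$ in group 1.

Each model is perfectly fair. Yet for any pair of partners exactly one of the two models treats them differently, so $\Delta\mathrm{MDP}(\{f_1,f_2\})\ge1/2$. A conjunction exposes the problem: $f_1f_2$ accepts half of group 0 and nobody in group 1. Here the dual dimension is two, and two models reveal the obstruction. The next theorem shows that this is the general rule.

### 3.2 Existence of a common matching

**Theorem 3.1** (Low-order parity gives a common matching)**.** *There is an absolute constant $C$ such that the following hold for all $\mathcal P_0,\mathcal P_1$ and all finite or infinite families $\mathcal F$.*

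*(a) If $\dim\mathcal F\le d$ with $d\ge1$, then*
$$\Delta\mathrm{MDP}(\mathcal F)\le C\,d\;\Delta\mathrm{DP}_d(\mathcal F)^{1/(2d)}.$$

*(b) If $\dim_0\mathcal F\le d$, then*
$$\Delta\mathrm{MDP}(\mathcal F)\le C\,(d+1)\;\Delta\mathrm{DP}_{d+1}(\mathcal F)^{1/(2d+2)}.$$

*(c) If $\mathcal F$ is linear in $D\ge2$ features, then*
$$\Delta\mathrm{MDP}(\mathcal F)\le C\;\Delta\mathrm{DP}_D(\mathcal F)^{1/D}.$$

Conversely, Proposition 2.1 gives $\Delta\mathrm{DP}_d(\mathcal F)\le d\,\Delta\mathrm{MDP}(\mathcal F)$. So in dual dimension $d$, having a common matching and satisfying $d$-wise parity are polynomially equivalent. Any method that makes these conjunctions fair has implicitly produced a matching.

Part (b) assumes nothing about how the models act on group 1. Their rules for that group may be arbitrarily complex or adversarial. The proof of the theorem is in Section B.3 of Appendix.

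### 3.3 Controlling a measure by its small marginals

We consider a signed measure $\nu$ on $\{0,1\}^m$, $m\ge1$, under one of two conditions.

- **(C1)** The set $\{\nu\ne0\}$ has VC dimension at most $d$, where $d\ge1$. Put $k=d$ and $r=2d$.
- **(C2)** The set $\{\nu>0\}$ has VC dimension at most $d$, and $\nu$ has total mass zero. Put $k=d+1$ and $r=2d+1$.

Both conditions pass to marginals. If $\nu$ is the difference between the two groups' laws of the decision vector, they correspond to parts (a) and (b) of Theorem 3.1.

**Theorem 3.2** (Marginal inequality)**.** *Assume (C1) or (C2). If $m\ge r$, then*
$$\|\nu\|\le\sum_{|I|=r}\|\nu_I\|. \tag{1}$$
*For every $m\ge1$,*
$$\|\nu\|\le(17m)^r\max_{|I|\le k}|M(I)|. \tag{2}$$

Deleting a coordinate lowers $\|\nu\|$ only where it merges two neighboring points of opposite sign. Sets of small VC dimension span few edges of the cube, so deleting a random coordinate loses at most an $r/m$ fraction of $\|\nu\|$ on average. Iterating gives (1). The full proof is in Section B.2 of Appendix.

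**Subset fairness** Let $R$ be an integrable random variable, defined jointly with the features and group label $(\mathbf X,S)$. The choice $R=f-\mathbb Ef$ gives the statistical parity subgroup fairness of Kearns et al. (2018). A prediction residual gives multiaccuracy (Hébert-Johnson et al., 2018).

**Corollary 3.3.** *Let $\mathcal C$ be a collection of Borel subsets of $\mathcal X\times\{0,1\}$ whose indicators have dual VC dimension at most $d$, where $d\ge1$. Suppose $|\mathbb E[R\,\mathbb I_A]|\le\delta$ for every intersection $A$ of at most $d$ members, including the whole space. Then the cells $B$ of the Venn diagram of any $m\ge1$ members satisfy*
$$\sum_B|\mathbb E[R\,\mathbb I_B]|\le(17m)^{2d}\,\delta .$$

This is (2) applied to $\nu(z)=\mathbb E[R\,\mathbb I_{B_z}]$, where $B_z$ is the cell with membership vector $z$.

### 3.4 Closely related approaches

**Elimination** The algebraic proof of the Frankl–Pach theorem removes high-order moments one at a time. Tracking errors through it gives the factor $(6m)^m$ of Lemma A.3, whereas (2) is polynomial in $m$. Goaoc et al. (2015) obtain inclusion–exclusion formulas of quasi-polynomial size for set systems with small Venn diagrams.

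**Population recovery and bounded indistinguishability** Wigderson & Yehudayoff (2016), Lovett & Zhang (2015) and De et al. (2016) control sparse distributions through low-order statistics. The order there grows with the support size, and hence with $m$ in our setting. Without a condition on the support, even the probability of a union needs moments of order about $\sqrt m$ (Linial & Nisan, 1990; Bogdanov et al., 2016). Bogdanov et al. (2022) study other restricted sources. The order in Theorem 3.2 is independent of $m$.

**Quantitative Cramér–Wold theorems** Bobkov & Götze (2024) and Carlier et al. (2025) bound Euclidean transport cost by one-dimensional projections, under moment or support conditions. Theorem 3.1(c) is a distribution-free analogue that controls the probability of crossing each hyperplane. Proposition 4.1 shows that single projections cannot give such a bound when $D\ge2$.

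## 4 OPTIMALITY

The proofs of both propositions are in Section B.4 of Appendix.

**Proposition 4.1** (The orders cannot be lowered)**.**

1. *Let $\mathcal H$ be any class of models that ignore $s$, with $\dim\mathcal H\ge d\ge1$. There are distributions and a subfamily $\mathcal F$ of $d$ models with $\Delta\mathrm{DP}_{d-1}(\mathcal F)=0$ and $\Delta\mathrm{MDP}(\mathcal F)\ge1/d$.*
2. *For each $d$, there are distributions and a family with $\dim_0\mathcal F=d$, $\Delta\mathrm{DP}_d(\mathcal F)=0$ and $\Delta\mathrm{MDP}(\mathcal F)\ge1/(d+1)$.*
3. *Let $\mathcal F$ consist of all linear classifiers of $\mathbf x\in\mathbb R^D$, $D\ge2$. For each $\epsilon>0$, there are absolutely continuous distributions with $\Delta\mathrm{DP}_{D-1}(\mathcal F)\le\epsilon$ and $\Delta\mathrm{MDP}(\mathcal F)\ge1/D$.*

Thus, for a class $\mathcal H$ that ignores $s$, the least order that works for every subfamily and all distributions is exactly $\dim\mathcal H$. If this dimension is infinite, no finite order works.

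**Proposition 4.2** (The exponent is at most $1/d$)**.** *Let $\mathcal F$ be the coordinate thresholds $\mathbb I(x_i>t)$ on $[0,1]^d$. For every even $N\ge2$, there are distributions with densities at most $2$ such that, for all $k$,*
$$\Delta\mathrm{DP}_k(\mathcal F)\le2N^{-d},\qquad \Delta\mathrm{MDP}(\mathcal F)\ge\frac1{dN}.$$

This family is linear in $d$ features. Hence the exponent in Theorem 3.1(c) is optimal, and the one in (a) is optimal within a factor of two. Auditing longer conjunctions does not change this.

## 5 CONCLUDING REMARKS

For two groups and a VC family of binary classifiers, a common matching is polynomially equivalent to parity of conjunctions of a fixed length. In this sense, matching is necessary for group fairness that survives combination, as well as sufficient.

The required precision is exponential in the dual dimension, and Proposition 4.2 shows that this is unavoidable. We have not determined whether the exponent $1/d$ holds for every family of dual dimension $d$. It would follow for $d\ge2$ if the factor in (2) could be replaced by $C_d\,m^d$ under (C1).

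## REFERENCES

Anonymous. Fairness through matching for better group fairness. Manuscript under double-blind review.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan, and A. Srinivasan. Bounded indistinguishability for simple sources. *ITCS*, 2022.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

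C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. *ITCS*, 2012.

C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.

H. Edelsbrunner. The union of balls and its dual shape. *Discrete & Computational Geometry*, 1995.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 1983.

X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

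M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.

K. Kim, I. Kong, J. Lee, M. Chae, S. Park, and Y. Kim. Fairness through matching. arXiv:2501.02793, 2025.

N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.

S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*, 2015.

D. Naiman and H. Wynn. Abstract tubes, improved inclusion–exclusion identities and inequalities and importance sampling. *Annals of Statistics*, 1997.

R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 2016.

## A THEORETICAL TOOLS

### A.1 Known results

An *edge* of the cube is a pair of points at Hamming distance one. For a probability vector $\rho$ on the coordinates, let $d_\rho(z,z')=\sum_i\rho_i|z_i-z_i'|$.

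**Lemma A.1** (Haussler et al., 1994; Haussler, 1995)**.** *Let $A\subset\{0,1\}^m$ have VC dimension at most $d$.*

1. *At most $d|A|$ edges have both ends in $A$.*
2. *The down-shift in coordinate $i$ replaces each $a\in A$ having $a_i=1$ by $a-e_i$, unless that point is already in $A$. It preserves $|A|$ and does not increase the VC dimension.*
3. *For each sequence $\sigma$ of $n$ coordinates there is a predictor $z\mapsto\hat z_\sigma\in\{0,1\}^m$, depending only on the coordinates of $z$ listed in $\sigma$, such that for every $\rho$ and every $z\in A$,*
$$\mathbb E_{\sigma\sim\rho^n}\,d_\rho(\hat z_\sigma,z)\le \frac d{n+1}.$$

Part 3 is the one-inclusion graph predictor. When the observed pattern does not occur in $A$, we let it output the zero vector.

### A.2 Technical lemmas

For disjoint $A,B\subset\{0,1\}^m$, let $e(A,B)$ be the number of edges between them. The next lemma adapts Haussler's shifting argument to the case where only one side has bounded dimension.

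**Lemma A.2.** *If $A$ has VC dimension at most $d$, then $e(A,B)\le d|A|+(d+1)|B|$.*

*Proof.* For arbitrary sets $A,B$, let $n(A,B)$ count the pairs $(a,b)\in A\times B$ at distance at most one. It suffices to bound $n(A,B)$.

Down-shifting both sets in coordinate $i$ does not decrease this count. To see this, partition the cube into two-point fibers in direction $i$.

- A single fiber $F$ contributes $|A\cap F|\,|B\cap F|$, which is unchanged.
- An ordered pair of adjacent fibers $(F,F')$ contributes at most $\min(|A\cap F|,|B\cap F'|)$, with equality after the shift.
- Other pairs of fibers contribute nothing.

Shift until neither set changes. This process ends because each change lowers the total number of ones. Now $A$ is downward closed and has VC dimension at most $d$, so its points have at most $d$ ones.

Each $a\in A$ has at most $d$ neighbors below it, which accounts for at most $d|A|$ pairs. Every remaining pair has $a\le b$. A point $b$ with at most $d$ ones is in at most $d+1$ such pairs. The same holds if $b$ has $d+1$ ones, because then $b\notin A$. A point with more ones is in none. $\square$

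**Lemma A.3.** *Assume (C1) or (C2), and let $\delta=\max_{|I|\le k}|M(I)|$. If $|I|=j\ge1$, then $\|\nu_I\|\le(6j)^j\delta$.*

*Proof.* If a pattern $z$ on $I$ has its ones on $Z\subset I$, then
$$\nu_I(z)=\sum_{Z\subset J\subset I}(-1)^{|J\setminus Z|}M(J). \tag{3}$$
We show by induction on $j=|I|$ that $|M(I)|\le(2j)^j\delta$, with $0^0=1$. This is clear for $j\le k$. Let $j>k$, so that $j\ge2$.

Some pattern $z$ on $I$ has $|\nu_I(z)|\le2^{j-1}\delta$. Under (C1), take a pattern that the support misses. Under (C2), take $d+1\le j-1$ coordinates of $I$ and a pattern on them that $\{\nu>0\}$ misses. The measure $\nu$ is nonpositive on the corresponding cylinder, and by (3) the cylinder has mass at least $-2^{d+1}\delta$. Any extension of this pattern to $I$ therefore works.

Solving (3) for $M(I)$ gives
$$|M(I)|\le\Big(2^{j-1}+\sum_{i<j}\binom ji(2j)^i\Big)\delta=\big(2^{j-1}+(2j+1)^j-(2j)^j\big)\delta .$$
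This is at most $(\tfrac18+\sqrt e-1)(2j)^j\delta\le(2j)^j\delta$, which completes the induction. Summing (3) over all patterns involves $3^j$ moments, and the lemma follows. $\square$

## B PROOFS OF MAIN THEOREMS

For a finite family $\{f_1,\dots,f_m\}$, let $\mu_s$ be the law of the decision vector $(f_i(\mathbf X_s,s))_{i\le m}$ with $\mathbf X_s\sim\mathcal P_s$. Every coupling of $\mu_0$ and $\mu_1$ lifts to an element of $\Pi$, by drawing each individual conditionally on their decision vector. Thus $\Delta\mathrm{MDP}$ of a finite family depends only on $\mu_0$ and $\mu_1$.

### B.1 Proof of Proposition 2.1

*Part 1.* The set $\Pi$ is weakly compact. Fix $f$, and approximate each $f(\cdot,s)$ in $L^1(\mathcal P_s)$ by bounded continuous functions. The marginals are fixed, so $\pi\mapsto\mathbb E_\pi|f(\mathbf X_0,0)-f(\mathbf X_1,1)|$ is a uniform limit of continuous functions on $\Pi$. It is therefore continuous. Both claims follow from the finite intersection property of its sublevel sets.

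*Part 2.* Under an optimal coupling, the combination treats partners differently only if one of the $m$ models does. Apply the union bound.

*Part 3.* First let $\mathcal F$ be finite, and let $\gamma$ be an optimal coupling of $\mu_0$ and $\mu_1$. Since $\mathcal P_0$ is atomless, the members of group 0 with decision vector $z$ can be split into pieces of masses $\gamma(z,z')$. Map each piece of positive mass so that its normalized law becomes $\mathcal P_1$ conditioned on the decision vector $z'$. This defines a matching function that induces $\gamma$.

If $\dim\mathcal F<\infty$, then $\mathcal F$ has finite VC dimension. It is therefore totally bounded for the distance $\mathbb E_0|f-f'|+\mathbb E_1|f-f'|$ (Haussler, 1995). Apply the finite case to an $\epsilon$-net and let $\epsilon\to0$. $\square$

### B.2 Proof of Theorem 3.2

For real $u,v$, the difference $|u|+|v|-|u+v|$ equals $2\min(|u|,|v|)$ if $uv<0$, and is zero otherwise. Put $A_t=\{\nu>t\}$ and $B_t=\{\nu<-t\}$. Summing over all edges of the cube gives
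$$\sum_{i=1}^m\big(\|\nu\|-\|\nu_{[m]\setminus\{i\}}\|\big)=2\int_0^\infty e(A_t,B_t)\,dt. \tag{4}$$

Under (C1), Lemma A.1 gives $e(A_t,B_t)\le d(|A_t|+|B_t|)$. So (4) is at most $2d\|\nu\|$.

Under (C2), we have $\int_0^\infty|A_t|\,dt=\int_0^\infty|B_t|\,dt=\|\nu\|/2$. By Lemma A.2, (4) is at most $(2d+1)\|\nu\|$.

In both cases,
$$(m-r)\|\nu\|\le\sum_{i=1}^m\|\nu_{[m]\setminus\{i\}}\|. \tag{5}$$

Let $T_j=\sum_{|I|=j}\|\nu_I\|$. Apply (5) to each marginal on $j$ coordinates. Every set of size $j-1$ lies in $m-j+1$ sets of size $j$, so
$$(j-r)\,T_j\le(m-j+1)\,T_{j-1}.$$
For $m\ge r$ we conclude that
$$\|\nu\|=T_m\le T_r\prod_{j=r+1}^m\frac{m-j+1}{j-r}=T_r,$$
which is (1).

Let $\delta=\max_{|I|\le k}|M(I)|$. For $m\ge r$, (1) and Lemma A.3 give
$$\|\nu\|\le\binom mr(6r)^r\delta\le(6em)^r\delta\le(17m)^r\delta.$$
For $m<r$, Lemma A.3 gives $\|\nu\|\le(6m)^m\delta\le(17m)^r\delta$. This proves (2). $\square$

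### B.3 Proof of Theorem 3.1

By Proposition 2.1 we may assume that $\mathcal F$ is finite. Let $\nu=\mu_0-\mu_1$. The minimax theorem gives
$$\Delta\mathrm{MDP}(\mathcal F)=\max_\rho\ \min_\gamma\ \mathbb E_{(z,z')\sim\gamma}\,d_\rho(z,z'),$$
where $\gamma$ ranges over couplings of $\mu_0$ and $\mu_1$. Fix a maximizing $\rho$. By Kantorovich–Rubinstein duality, there is a function $g$ on the whole cube that is 1-Lipschitz for $d_\rho$ and satisfies
$$\Delta\mathrm{MDP}(\mathcal F)=\int g\,d\nu. \tag{6}$$
Since $d_\rho\le1$, we may assume $0\le g\le1$.

The next lemma converts bounds on marginals into a matching. It combines chaining with the standard device of taking medians to improve tails.

**Lemma B.1.** *Let $\dim\mathcal F\le d$ with $d\ge1$, and let $q\ge2$ and $K>0$. Suppose $\|\nu_I\|\le(n/K)^q$ for all integers $n\ge d$ and all $I$ with $|I|\le n$. Then $\Delta\mathrm{MDP}(\mathcal F)\le1400\,d/K$.*

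*Proof.* The claim is trivial if $K<8d$. Otherwise let $n_l=2^ld$, and let $L\ge0$ be the largest integer with $8n_L\le K$. Then $2^{-L}<16d/K$.

Let $A$ be the set of all decision vectors. It has VC dimension at most $d$ and supports $\nu$. We use its predictor from Lemma A.1.

For $l\ge1$, let $G_l$ be the pointwise median of five independent copies of the random function $z\mapsto g(\hat z_\sigma)$, where $\sigma\sim\rho^{n_l}$. Set $G_0=0$. At each $z\in A$, one copy has expected error at most $2^{-l}$. The median errs by more than $t$ only if three copies do. Markov's inequality therefore gives
$$\mathbb P\big(|G_l(z)-g(z)|>t\big)\le10\,(2^{-l}/t)^3. \tag{7}$$
This also holds for $l=0$, because $0\le g\le1$. Integrating over $t$ yields $\mathbb E|G_L(z)-g(z)|\le3.5\cdot2^{-L}$. Since $\|\nu\|\le2$,
$$\mathbb E\Big|\int(g-G_L)\,d\nu\Big|\le7\cdot2^{-L}. \tag{8}$$

For $1\le l\le L$, put $H_l=G_l-G_{l-1}$. It depends on at most $5n_l+5n_{l-1}\le8n_l$ coordinates. By assumption, the marginal of $\nu$ on these coordinates has norm at most
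$$(8n_l/K)^q\le4^{\,l-L}=:\tau_l .$$

Apply (7) to $G_l$ with threshold $t/3$ and to $G_{l-1}$ with threshold $2t/3$. For $z\in A$ this gives $\mathbb P(|H_l(z)|>t)\le540\cdot8^{-l}/t^3$, and hence
$$\mathbb E\big(|H_l(z)|-t\big)_+\le270\cdot8^{-l}/t^2 .$$
Split $H_l$ into its truncation to $[-t,t]$ and the remainder. The truncation depends on the same coordinates as $H_l$, so
$$\mathbb E\Big|\int H_l\,d\nu\Big|\le t\,\tau_l+540\cdot8^{-l}/t^2 .$$
With $t=10\cdot2^{-l}\tau_l^{-1/3}$, the right side is at most
$$16\cdot2^{-l}\tau_l^{2/3}=16\cdot2^{-L}\,2^{(l-L)/3}.$$
These bounds sum to at most $80\cdot2^{-L}$. Finally, $g=\sum_{l=1}^LH_l+(g-G_L)$, so (6) and (8) give $\Delta\mathrm{MDP}(\mathcal F)\le87\cdot2^{-L}\le1400\,d/K$. $\square$

For linear classifiers we improve (2) using the short inclusion–exclusion identity for polyhedra (Edelsbrunner, 1995; Naiman & Wynn, 1997). We include its proof.

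**Lemma B.2.** *Let $\mathcal F$ be linear in $D$ features, with $\Delta\mathrm{DP}_D(\mathcal F)\le\delta$. If $n\ge D$ and $|I|\le n$, then $\|\nu_I\|\le(14n/D)^D\delta$.*

*Proof.* Write $m=|I|$. Choose one point of $\mathbb R^D$ for each pattern on $I$ that occurs, and regard $\nu_I$ as a measure on these points. Lower the intercepts slightly so that no chosen point lies on a decision boundary. Then perturb the coefficients so that the hyperplanes $H_i$, $i\in I$, are in general position. The patterns of the chosen points are unchanged, and each point lies in its own cell of the arrangement.

Fix a closed cell $Q$. Let $\mathcal N(Q)$ be the collection of $J\subset I$ for which $Q$ meets $\bigcap_{i\in J}H_i$, including $J=\emptyset$. Its members have size at most $D$. For a point $x$ on no hyperplane, let $V(x)$ index the hyperplanes that separate $x$ from the interior of $Q$. We claim that
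$$\mathbb I(x\in Q)=\sum_{J\in\mathcal N(Q)}(-1)^{|J|}\,\mathbb I(J\subset V(x)). \tag{9}$$

If $x\in Q$, both sides equal one. Otherwise, intersect $Q$ with a closed cube that contains $x$ and meets every face of $Q$, and call the result $Q'$. Send each $y\in Q'$ to the first point of the segment from $x$ to $y$ that lies in $Q'$. The entry time is the maximum of the times at which the segment reaches the hyperplanes in $V(x)$. So this map is a continuous retraction of $Q'$ onto $\bigcup_{i\in V(x)}(Q'\cap H_i)$, and the union is contractible. By the nerve theorem for compact convex sets, its nerve has Euler characteristic one. The right side of (9) is therefore zero, as claimed.

Each event $\{J\subset V(x)\}$ prescribes a pattern on $J$. By (3), its $\nu_I$-measure is at most $2^{|J|}\delta$ in absolute value.

Now fix $J$ with $|J|=j\le D$. The other hyperplanes cut $\bigcap_{i\in J}H_i$ into at most $\sum_{i\le D-j}\binom{m-j}i$ regions. By general position, every cell with $J\in\mathcal N(Q)$ contains one of these regions, and each region lies in $2^j$ cells. Integrating (9) and summing over the cells gives
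$$\|\nu_I\|\le\delta\sum_{j\le D}4^j\binom mj\sum_{i\le D-j}\binom{m-j}i=\delta\sum_{l\le D}5^l\binom ml\le\Big(\frac{5en}D\Big)^D\delta .\qquad\square$$

*Proof of Theorem 3.1.* In each part, let $\delta$ be any number larger than the relevant parity gap. At the end, let $\delta$ decrease to that gap.

*(a)* The measure $\nu$ and its marginals satisfy (C1), and their moments of order at most $d$ are bounded by $\delta$. By (2), Lemma B.1 applies with $q=2d$ and $K=\delta^{-1/(2d)}/17$.

*(b)* Let $A$ be the set of decision vectors of group 0. It contains $\{\nu>0\}$, so (C2) holds. Fix an integer $n\ge2$. By (2), every marginal on at most $n$ coordinates has norm at most $\tau=(17n)^{2d+1}\delta$.

Use the predictor for $A$ with $\sigma\sim\rho^{n-1}$. Its expected $d_\rho$-error under $\mu_0$ is at most $d/n$. For fixed $\sigma$ and $i$, the event that it errs at coordinate $i$ depends on at most $n$ coordinates. Its expected error under $\mu_1$ is therefore at most $d/n+\tau/2$.

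Also, $|\int g(\hat z_\sigma)\,d\nu(z)|\le\tau/2$, because $0\le g\le1$ and $\nu$ has total mass zero. By (6) and the Lipschitz property of $g$,
$$\Delta\mathrm{MDP}(\mathcal F)\le2d/n+\tau .$$
Put $\theta=\delta^{1/(2d+2)}$. If $\theta>1/34$, then $\Delta\mathrm{MDP}(\mathcal F)\le1<34\theta$. Otherwise take $n=\lfloor1/(17\theta)\rfloor\ge2$. Then $\tau\le\theta$ and $n\ge1/(34\theta)$, so $\Delta\mathrm{MDP}(\mathcal F)\le(68d+1)\theta$.

*(c)* By Lemma B.2, Lemma B.1 applies with $d=q=D$ and $K=D\,\delta^{-1/D}/14$. $\square$

### B.4 Proofs of Propositions 4.1 and 4.2

We use two facts about the uniform laws on the even and the odd vectors of $\{0,1\}^n$. They agree on any $n-1$ coordinates. Under any coupling the two vectors differ, so some coordinate differs with probability at least $1/n$.

*Proof of Proposition 4.1.*

*Part 1.* Choose $d$ models that produce all patterns, and one point of $\mathcal X$ for each pattern. Let $\mathcal P_0$ and $\mathcal P_1$ be uniform on the points with even and odd patterns, respectively. The two facts give the claim.

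*Part 2.* Let both groups be uniform on $\{0,1\}^d$. Take $f_i(\mathbf x,s)=x_i$ for $i\le d$, and $f_{d+1}(\mathbf x,s)=x_1+\dots+x_d+s \bmod 2$. Then $\dim_0\mathcal F=d$, and the decision vector of group $s$ is uniform on the vectors of parity $s$.

*Part 3.* Let $U_1,\dots,U_D$ be independent and uniform on $[0,N]$. In group $s$, independently draw $z$ uniformly from the vectors of parity $s$, and set
$$X_i=(2z_i-1)(D+1)^{U_i}.$$
Both distributions have densities. The classifiers $\mathbb I(x_i>0)$ show that $\Delta\mathrm{MDP}(\mathcal F)\ge1/D$.

Fix a classifier $\mathbb I(w^\top\mathbf x+b>0)$, and consider the nonzero numbers among $|b|$ and $|w_i|(D+1)^{U_i}$. Any two of them are within a factor $D+1$ of each other with probability at most $2/N$. So outside an event of probability $D(D+1)/N$, determined by $U$, the largest exceeds the sum of the others. For such $U$ the classifier depends on at most one bit of $z$. If all the numbers vanish, the classifier is constant.

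Consequently, outside an event of probability at most $D^3/N$, any $D-1$ given classifiers depend on at most $D-1$ bits. Given such a $U$, their joint law is the same in both groups. Hence $\Delta\mathrm{DP}_{D-1}(\mathcal F)\le D^3/N$, and we take $N\ge D^3/\epsilon$. $\square$

*Proof of Proposition 4.2.* Let $\chi(t)=(-1)^{\lfloor Nt\rfloor}$, and let $\mathcal P_s$ have density $1+(-1)^s\prod_{i=1}^d\chi(x_i)$. These are probability densities because $N$ is even.

Up to a null set, every conjunction of thresholds is a box $\prod_i(t_i,1]$ with $t_i\in[0,1]$. Its parity gap is
$$2\prod_{i=1}^d\Big|\int_{t_i}^1\chi(t)\,dt\Big|\le2N^{-d}.$$

The two groups occupy opposite colors of the checkerboard with cell side $1/N$. Under any coupling, partners are almost surely separated by one of the $d(N-1)$ grid thresholds. Some threshold therefore separates them with probability at least $1/(dN)$. $\square$
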